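\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\ep{\varepsilon}

\begin{document}

\title{A Short Proof of the Berry--Esseen Inequality for Randomized Pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the Berry--Esseen type inequality of Cs\"{o}rg\H{o} and Nasari for $t$-type statistics with multinomial weights. The weights are handled by one pointwise inequality, whose expected value involves only a binomial fourth moment and a sum of uncorrelated indicators. The resulting bound is smaller than the original one and holds under fewer conditions. The original statement needs a correction of scale and of one misprint, as we show by an example. With these corrections we recover it with all of its constants.
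\end{abstract}

\section{Introduction}\label{intro}

This paper concerns the normal approximation of two randomized versions of the Student $t$-statistic, conditionally on their random weights. Our aim is to simplify the proof of Theorem 2.1 of Cs\"{o}rg\H{o} and Nasari \cite{CN}, the inequality from which the error rates of that paper are derived.

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. For $n\geq 2$, write
\[
\bar X_n:=\frac1n\sum_{i=1}^n X_i,\qquad S_n^2:=\frac1n\sum_{i=1}^n(X_i-\bar X_n)^2 .
\]
Independently of the data, draw $m=m_n\geq1$ independent indices $I_1,\ldots,I_m$ uniformly from $\{1,\ldots,n\}$, and let $w_i$ be the number of draws equal to $i$. Thus $(w_1,\ldots,w_n)$ is multinomial$(m;1/n,\ldots,1/n)$. With
\[
b_i:=w_i-\frac mn,\qquad Q:=\sum_{i=1}^n b_i^2,
\]
the randomized pivots of \cite{CN} are
\begin{equation}\label{pivots}
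G^{(1)}_{m,n}:=\frac{\sum_{i=1}^n|b_i|(X_i-\mu)}{S_n\sqrt Q},\qquad
T^{(1)}_{m,n}:=\frac{\sum_{i=1}^n b_i(X_i-\mu)}{S_n\sqrt Q}.
\end{equation}
Since $\sum_i b_i=0$, the second does not depend on $\mu$. Where the denominator vanishes, the pivots may be given any values.

The only result that we quote is the classical Berry--Esseen inequality (cf.\ Serfling \cite{Serfling}, p.~33). It says that there is a universal constant $C$ such that, for independent centered $Y_1,\ldots,Y_n$ with $\sum_i EY_i^2=1$,
\begin{equation}\label{BE}
\sup_{t\in\mathbb R}\Big|P\Big(\sum_{i=1}^nY_i\leq t\Big)-\Phi(t)\Big|\leq C\sum_{i=1}^nE|Y_i|^3,
\end{equation}
where $\Phi$ is the standard normal distribution function. The original proof also uses (\ref{BE}), and the theorem itself is stated in terms of $C$.

The theorem first appeared in \cite{CN0}, and we know of no proof other than that of its authors. From them we keep the idea of applying (\ref{BE}) given the weights, which is also found in H\"{o}rmann and Swan \cite{HS}. Our treatment of $S_n$ is a version of the ratio lemma of Michel and Pfanzagl \cite{MP}. The quantity $nQ/m$ is Pearson's chi-square statistic, whose variance is classical (cf.\ Haldane \cite{Haldane}). Computing it by counting coinciding draws is standard in uniformity testing (cf.\ Goldreich and Ron \cite{GR} and Lemma 3 of Diakonikolas \emph{et al.} \cite{DGPP}). What we need of these ideas is proved below.

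Section \ref{results} states our inequality, followed by that of \cite{CN} as a corollary, and compares the two arguments. Section \ref{proofs} contains the proofs. The Appendix shows why the statement printed in \cite{CN} has to be corrected.

We write $P_X$ and $P_w$ for probabilities over the data and over the weights, $E_X$ and $E_w$ for the corresponding expectations, and $P_{X|w}$ for conditional probability given the weights.

\section{Error bounds in the conditional CLT's for $G^{(1)}_{m,n}$ and $T^{(1)}_{m,n}$}\label{results}

From now on $H$ is either one of the pivots in (\ref{pivots}), and
\[
\Delta:=\sup_{t\in\mathbb R}\big|P_{X|w}(H\leq t)-\Phi(t)\big|.
\]
We also put
\[
q:=1-\frac1n,\qquad \beta:=\frac{E_X|X-\mu|^3}{\sigma^3},\qquad
p_n(h):=P_X\Big(\Big|\frac{S_n^2}{\sigma^2}-1\Big|>h\Big).
\]

\begin{thm}\label{main}
Let $E_X|X|^3<\infty$. For all $n\geq2$, $m\geq1$, $x>0$ and $h,\ep\in(0,1)$,
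\begin{equation}\label{mainbound}
P_w\Big\{\Delta>C\beta x+p_n(h)+\frac h2\Big\}
\leq\frac{1}{(1-\ep)x^2}\Big(\frac3n+\frac1m\Big)+\frac{2}{\ep(n-1)} .
\end{equation}
\end{thm}

The next result is Theorem 2.1 of \cite{CN}, read as explained in Remark \ref{reading}. Its parts (A) and (B) are the cases $H=G^{(1)}_{m,n}$ and $H=T^{(1)}_{m,n}$.

\begin{corollary}\label{original}
Let $E_X|X|^3<\infty$, $n\geq2$, $m\geq1$ and $0<\ep<1$. Suppose that $\delta,\ep_1,\ep_2>0$ satisfy $\delta>(\ep_1/\ep)^2+p_n(\ep_1^2)+\ep_2$, and put
\[
\delta_n:=\frac{\delta-(\ep_1/\ep)^2-p_n(\ep_1^2)+\ep_2}{C\beta}.
\]
Then
\begin{equation}\label{CNbound}
P_w\{\Delta>\delta\}\leq\delta_n^{-2}(1-\ep)^{-3}A_{m,n}+\ep^{-2}B_{m,n},
\end{equation}
where
\begin{align*}
A_{m,n}&:=q^{-3}\Big(\frac n{m^3}+\frac{n^2}{m^3}\Big)\Big\{\frac{15m^3}{n^3}+\frac{25m^2}{n^2}+\frac mn\Big\},\\
B_{m,n}&:=\frac{m^2}{q}\Big\{\frac{q}{n^3m^3}+\frac{q^4}{m^3}+\frac{(m-1)q^2}{nm^3}+\frac{4(n-1)}{n^3m}+\frac1{m^2}\\
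&\hspace{3cm}-\frac1{nm^2}+\frac{n-1}{n^3m^3}+\frac{4(n-1)}{n^2m^3}-\frac{q^2}{m^2}\Big\}.
\end{align*}
\end{corollary}

\begin{remark}\label{reading}
The statement printed in \cite{CN} differs from Corollary \ref{original} as follows.

(i) It has $E_X|X-\mu|^3/\sigma^{3/2}$ in place of $\beta$, and $P_X(|S_n^2-\sigma^2|>\ep_1^2)$ in place of $p_n(\ep_1^2)$. The two versions agree when $\sigma=1$, and rescaling $X$ does not change the pivots. For $\sigma\geq1$ the printed quantities are at least as large as ours, so the printed version follows from Corollary \ref{original}. For small $\sigma$ the printed version is false (cf.\ the Appendix).

(ii) Its part (B) has the event $\{\Delta>\ep\}$ in place of $\{\Delta>\delta\}$. This is a misprint, and taken literally it is false even for $\sigma=1$ (cf.\ the Appendix).

(iii) It leaves implicit the conditions $n\geq2$ and $\ep<1$, without which the first term of the bound is undefined or negative.

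(iv) It assumes in addition that $|\Phi(t\pm\ep)-\Phi(t)|<\ep_2$ for all $t$. We do not need this assumption.
\end{remark}

\begin{corollary}\label{rate}
Let $E_X|X|^3<\infty$ and fix $\delta>0$. For every sequence $m_n\geq1$, as $n\to\infty$,
\[
P_w\{\Delta>\delta\}=O\Big(\frac1n+\frac1{m_n}\Big).
\]
\end{corollary}

Since $1/n\leq\max\{m_n/n^2,1/m_n\}$, this contains parts (A) and (B) of Corollary 2.1 of \cite{CN}, and removes their condition $m_n=o(n^2)$. It does not follow from (\ref{CNbound}), which has terms of orders $n/m^2$ and $m/n^2$. The rate refers to the probability of exceeding a fixed $\delta$, not to the size of $\Delta$.

\begin{remark}
The proof in \cite{CN} writes the pivot as a linear term plus a remainder, which it controls by Chebyshev's inequality and the modulus of continuity of $\Phi$. It then splits according to the size of $Q$, and estimates the two parts through sixth moments and mixed fourth moments of the multinomial law. Below, $S_n$ only rescales the argument of $\Phi$, so there is no remainder. The Cauchy--Schwarz inequality removes the sixth moments, the identity (\ref{collisions}) removes the mixed moments, and (\ref{pointwise}) replaces the splitting. Also, the argument in \cite{CN} leads to $-\ep_2$ in the numerator of $\delta_n$, whereas we obtain the stronger form with $+\ep_2$ that is stated there.
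\end{remark}

\section{Proofs}\label{proofs}

\subsection*{Proof of Theorem \ref{main}}
Put
\[
U:=\frac{Q}{mq},\qquad R:=\frac{\sum_{i=1}^n b_i^4}{(mq)^2}.
\]

First fix weights for which $R<x^2U^2$, so that $Q>0$. Let $c_i$ be $|b_i|/\sqrt Q$ or $b_i/\sqrt Q$, according to the choice of $H$. As $\sum_i c_i^2=1$, the Cauchy--Schwarz inequality gives
\[
\sum_{i}|c_i|^3\leq\Big(\sum_i c_i^4\Big)^{1/2}=\frac{\sqrt R}{U}<x.
\]
By (\ref{BE}), the distribution function of $Z:=\sum_i c_i(X_i-\mu)/\sigma$ is within $C\beta x$ of $\Phi$. Outside an event of probability $p_n(h)$ we have $|S_n/\sigma-1|\leq|S_n^2/\sigma^2-1|\leq h<1$, and there $H\leq t$ is equivalent to $Z\leq tS_n/\sigma$. Hence
\[
\Phi(t-h|t|)-C\beta x-p_n(h)\leq P_{X|w}(H\leq t)\leq\Phi(t+h|t|)+C\beta x+p_n(h).
\]
For $t\geq0$, the concavity of $\Phi$ on $[0,\infty)$ gives
\[
\Phi(t+ht)-\Phi(t)\leq\Phi(t)-\Phi(t-ht)\leq h\big(\Phi(t)-\Phi(0)\big)\leq h/2,
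\]
and the case $t<0$ is symmetric. So $\Delta\leq C\beta x+p_n(h)+h/2$ for these weights.

It remains to bound $P_w(R\geq x^2U^2)$. By convexity of the square, $1=(U+(1-U))^2\leq U^2/(1-\ep)+(1-U)^2/\ep$. Therefore
\begin{equation}\label{pointwise}
\mathbf 1\{R\geq x^2U^2\}\leq\frac{R}{(1-\ep)x^2}+\frac{(U-1)^2}{\ep}.
\end{equation}
We now take expected values. Each $b_i$ is a sum of $m$ independent copies of $\xi:=\mathbf 1\{I_1=1\}-1/n$. Here $E_w\xi=0$, $E_w\xi^2=q/n$ and $|\xi|\leq q$, so that $E_w\xi^4\leq q^2/n$. Thus
\begin{equation}\label{ER}
E_wR=\frac{n}{(mq)^2}\Big(mE_w\xi^4+3m(m-1)\frac{q^2}{n^2}\Big)\leq\frac1m+\frac3n.
\end{equation}
Next, $\sum_iw_i^2$ counts the ordered pairs $(j,k)$ with $I_j=I_k$, whence
\begin{equation}\label{collisions}
Q=\sum_{i=1}^nw_i^2-\frac{m^2}n=mq+2\sum_{1\leq j<k\leq m}\Big(\mathbf 1\{I_j=I_k\}-\frac1n\Big).
\end{equation}
The terms of the last sum have mean zero and variance $q/n$. They are uncorrelated: of two distinct terms, one involves a draw that the other does not, and averaging their product over that draw gives zero. Consequently,
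\begin{equation}\label{EU}
E_w(U-1)^2=\frac{4}{(mq)^2}\binom m2\frac qn\leq\frac2{n-1}.
\end{equation}
Together, (\ref{pointwise}), (\ref{ER}) and (\ref{EU}) give (\ref{mainbound}). $\square$

\subsection*{Proof of Corollary \ref{original}}
Since $\Delta\leq1$, we may assume $\delta<1$, and then $\ep_1<1$. Apply Theorem \ref{main} with $h=\ep_1^2$ and $x=\delta_n/2$. The hypothesis on $\delta$ gives $C\beta x<\delta-(\ep_1/\ep)^2-p_n(h)$, so $C\beta x+p_n(h)+h/2<\delta$. Hence
\[
P_w\{\Delta>\delta\}\leq\delta_n^{-2}(1-\ep)^{-1}\Big(\frac{12}n+\frac4m\Big)+\ep^{-1}\frac2{n-1}.
\]
This implies (\ref{CNbound}), because $A_{m,n}\geq15/n+25/m$ and, on collecting powers of $m$,
\begin{equation}\label{B}
B_{m,n}=\frac2n+\frac1m+\frac{4m-1+5/m}{n^2}\geq\frac2n+\frac4{n^2}\geq\frac2{n-1}.\quad\square
\end{equation}

\subsection*{Proof of Corollary \ref{rate}}
Assume $\delta<1$ and take $h=\delta/2$, $x=\delta/(2C\beta)$ and $\ep=1/2$. By the law of large numbers, $p_n(h)\leq\delta/4$ for all large $n$. For such $n$, (\ref{mainbound}) yields
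\[
P_w\{\Delta>\delta\}\leq\frac{8C^2\beta^2}{\delta^2}\Big(\frac3n+\frac1{m_n}\Big)+\frac4{n-1}.\quad\square
\]

\section{Appendix}

Here we justify the corrections in (i) and (ii) of Remark \ref{reading}. The proofs above do not depend on this section.

Let $n=1000$, $m=500$ and $X=sY$, where $s>0$ and $Y$ is Bernoulli$(1/n)$. For every realization of the weights, $Q>0$ and at least $n/2$ of the $w_i$ vanish. Consider the event that exactly one observation is nonzero and that its weight is zero. Given the weights, this event has probability at least $\frac12(1-1/n)^{n-1}>1/(2e)$. On it $S_n>0$ and each pivot is constant. The conditional distribution function of $H$ therefore has a jump of at least $1/(2e)$, and so
\[
\Delta\geq\frac1{4e}>0.09\quad\text{for all weights and all }s>0.
\]

Take $\delta=\ep=0.09$, $\ep_1=0.009$ and $\ep_2=0.04>\ep/\sqrt{2\pi}$. For $s\leq\ep_1$ we have $P_X(|S_n^2-\sigma^2|>\ep_1^2)=0$, and the printed hypotheses hold. The quantity $E_X|X-\mu|^3/\sigma^{3/2}$ is proportional to $s^{3/2}$, so the printed $\delta_n$ tends to infinity as $s\to0$. The printed bound then tends to $\ep^{-2}B_{m,n}$, which is less than $3/4$ by the identity in (\ref{B}). The probability it should bound equals $1$. This proves the claim in (i). For (ii), choose $s$ so that $\sigma=1$, keep $\ep,\ep_1,\ep_2$, and let $\delta\to\infty$. The bound has the same limit, while $P_w\{\Delta>\ep\}=1$.

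Another way to amend the printed statement is to follow its original proof: replace $\sigma^{3/2}$ by $\sigma^3$ and $+\ep_2$ by $-\ep_2$ in $\delta_n$, but keep $P_X(|S_n^2-\sigma^2|>\ep_1^2)$ and the assumption in (iv). That proof relies on the implication
\[
|\sigma/S_n-1|>\ep_1\ \Longrightarrow\ |S_n^2-\sigma^2|>\ep_1^2,
\]
which is valid for all values of $S_n$ only if $h:=\ep_1^2/\sigma^2\leq1-(1+\ep_1)^{-2}$. We make no claim for this variant outside that range. Inside it, Theorem \ref{main} covers the variant too. Indeed, $h<\min\{1,2\ep_1\}$ and $\ep_2>\Phi(\ep)-\Phi(0)>\ep/4$, so that
\[
h/2\leq\ep_1\leq(\ep_1/\ep)^2+\ep^2/4\leq(\ep_1/\ep)^2+\ep_2 .
\]
Now apply (\ref{mainbound}) with this $h$ and with $x$ equal to the amended $\delta_n$, and use the lower bounds on $A_{m,n}$ and $B_{m,n}$ from the proof of Corollary \ref{original}.

\begin{thebibliography}{9}

\bibitem{CN0} Cs\"{o}rg\H{o}, M. and Nasari, M. M. (2013). Bootstrapped pivots for sample and population means and distribution functions. arXiv:1307.5476.

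\bibitem{CN} Cs\"{o}rg\H{o}, M. and Nasari, M. M. (2014). Inference from small and big data sets with error rates. arXiv:1404.5671. (Our numbering and comments refer to the arXiv text.)

\bibitem{DGPP} Diakonikolas, I., Gouleakis, T., Peebles, J. and Price, E. (2016). Collision-based testers are optimal for uniformity and closeness. arXiv:1611.03579.

\bibitem{GR} Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. \emph{Electronic Colloquium on Computational Complexity}, TR00-020.

\bibitem{Haldane} Haldane, J. B. S. (1937). The exact value of the moments of the distribution of $\chi^2$, used as a test of goodness of fit, when expectations are small. \emph{Biometrika} \textbf{29}, 133--143.

\bibitem{HS} H\"{o}rmann, S. and Swan, Y. (2011). A note on the normal approximation error for randomly weighted self-normalized sums. arXiv:1109.5812.

\bibitem{MP} Michel, R. and Pfanzagl, J. (1971). The accuracy of the normal approximation for minimum contrast estimates. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} \textbf{18}, 73--84.

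\bibitem{Serfling} Serfling, R. J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley, New York.

\end{thebibliography}

\end{document}
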